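# Slice rank of the third derivative and the complexity of ball-constrained polynomial programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vavasis and Zippel proved that the decision problem for minimizing a quadratic on a ball is solvable in polynomial time. We ask which polynomials $g$ can be added to the objective without destroying tractability. Let $\tau$ be the largest slice rank of the third derivative of $g$. We prove that, at generic points, the gradient of $g$ becomes affine once $O(\tau^8)$ scalars are fixed, whatever the degree and the number of variables. This yields a randomized algorithm with one-sided error that, given a bound $r\ge\max(\tau,1)$, solves the decision problem exactly in $L^{O(r^8)}$ bit operations. Here $L$ is the input length, with the degree counted in unary. Conversely, for every $g$, the problem with variable quadratic part, center and radius encodes the clique problem on $\Omega(\tau^{1/8})$ vertices by a randomized reduction. Both bounds also hold for minimizing a quadratic on the sublevel sets of a convex $g$.

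## 1 Polynomial programming on a ball

Fix a polynomial $g$ in $n$ variables. We study the problem

$$\text{minimize } g(x)+q(x)\quad\text{subject to } \|x-a\|\le\Delta \tag{1}$$

and its companion

$$\text{minimize } q(x)\quad\text{subject to } g(x)\le\beta. \tag{2}$$

In both, $q$ is an arbitrary polynomial of degree at most two, and norms are Euclidean. A trust region method meets (1) when its model has terms of higher order, and (2) when its region is not an ellipsoid. The decision problems, which we call PBALL and PLEVEL, ask whether some feasible point has objective value at most $\zeta$. The rational data $q,a,\Delta,\beta,\zeta$ belong to the input.

Vavasis and Zippel [1990] showed that PBALL is in **P** when $g=0$. Their proof depends on the optimality condition being linear in $x$ once a single multiplier is fixed. What remains is one equation in one unknown, commonly called the *secular equation*. Barvinok [1993] and Bienstock [2016] treated a fixed number of quadratic constraints. Grigoriev and Pasechnik [2005] decide in polynomial time whether $p(q_1(x),\dots,q_k(x))$ has a real zero, where $p$ and the quadratics $q_i$ are given and $k$ is fixed. Basu, Pasechnik and Roy [2009] handle systems of few polynomials that are quadratic in all but a few given variables. On the other side, Nesterov [2003] proved that minimizing a general cubic on a ball is NP-hard.

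Each of these algorithms must be handed a special presentation of the problem, and the hardness result says nothing about a particular $g$. Our aim is to identify the property of $g$ itself that is responsible.

DEFINITION. *The **slice rank** $\operatorname{sr}(T)$ of a symmetric trilinear form $T$ is the least codimension of a subspace on which $T$ vanishes identically. The **third-order rank** $\tau(g)$ is the maximum over $x\in\mathbb C^n$ of the slice rank over $\mathbb C$ of $D^3g(x)$.*

Quadratics have $\tau=0$. For polynomials $G,g_1,\dots,g_m$ we have

$$\tau\big(G(g_1,\dots,g_m)\big)\le m+\textstyle\sum_i\tau(g_i). \tag{3}$$

To see this, restrict $u$ to a subspace on which every $Dg_i(x)$ and $D^3g_i(x)$ vanishes. Then no $g_i(x+tu)$ has a term in $t$ or $t^3$, so the composite has no term in $t^3$. In particular the polynomials of Grigoriev and Pasechnik have $\tau\le k$. The converse fails: $\sum_{j=1}^n t^jy_j^2$ has $\tau=1$, but we show in Section 3 that it is not a polynomial in $\sqrt n-1$ or fewer quadratics.

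Polynomials are given by circuits with gates $+,-,\times$ acting on variables and integer constants. Variables and constants have *formal degree* 1; a sum takes the maximum formal degree of its operands and a product adds them. The *size* $L$ of a circuit is its length in bits, plus $n$, plus the largest formal degree. Thus the degree is not fixed, but it is counted in unary. A list of monomials is a special case. By induction on the gates, the absolute values of the coefficients sum to at most $2^{2L^2}$.

**Theorem 1** *There is a randomized algorithm that takes circuits $g_1,\dots,g_m$ of total size $L$ and an integer $r\ge m+\sum_i\tau(g_i)$, and runs in $L^{O(r^8)}$ bit operations. If the system $g_1\le0,\dots,g_m\le0$ has no real solution, it answers no. Otherwise it answers yes with probability at least $1/2$.*

After clearing denominators, this solves PBALL and PLEVEL with $r=\tau(g)+2$. No decomposition of $g$ is required.

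**Theorem 2** *There are an absolute constant $C$ and a randomized polynomial-time algorithm with the following properties. It takes a circuit $g$, a graph with $m$ vertices and an integer $\omega$. It either reports failure or produces an instance of PBALL, with this same $g$, whose answer is yes exactly when the graph has a clique of size $\omega$. If $\tau(g)\ge Cm^8$, it fails with probability at most $1/2$. For convex $g$ the same holds with PLEVEL in place of PBALL.*

The constants in both theorems are independent of the degree. Together the theorems give a classification, for which we state a form of the exponential time hypothesis.

(H) For some $\delta>0$, no bounded-error randomized algorithm running in time $2^{m^\delta}$ solves the clique problem on all $m$-vertex graphs for infinitely many $m$.

**Corollary 1** *Let $g_1,g_2,\dots$ be circuits such that $g_n$ has size polynomial in $n$ and can be constructed in time polynomial in $n$. Restrict PBALL to these polynomials, with $n$ given in unary.*

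*(a) If $\tau(g_n)$ is bounded, the problem is in **RP**.*

*(b) If $\tau(g_n)\ge n^\gamma$ for some $\gamma>0$ and all large $n$, the problem is not in **BPP** unless **NP** $\subseteq$ **BPP**.*

*(c) Under (H), the problem is solvable in randomized quasi-polynomial time if and only if $\tau(g_n)=(\log n)^{O(1)}$.*

*If every $g_n$ is convex, the same statements hold for PLEVEL.*

For classes with natural closure properties there are no intermediate cases.

**Corollary 2** *Let $\mathcal C$ be a class of real polynomials closed under affine substitutions, under $g\mapsto\lambda g+q$ for real $\lambda$ and quadratic $q$, and under limits with bounded degree and number of variables. Either $\tau$ is bounded on $\mathcal C$, and PBALL is in **RP** for circuits computing members of $\mathcal C$; or $\mathcal C$ contains every cubic, and PBALL for $\mathcal C$ is NP-hard.*

The form of these statements is modeled on the role of treewidth in discrete problems; see Chandrasekaran, Srebro and Harsha [2008]. The main new ingredient is Theorem 3 below, which produces a secular equation from a bound on $\tau$ alone. Decomposition theorems for polynomials, such as that of Moshkovitz and Woodruff [2025], have bounds that grow with the degree. Our proof instead uses fundamental forms and their prolongation, a classical tool (see Griffiths and Harris [1979]) that Dajczer and Tojeiro [2014] apply in a similar way to submanifolds with a small first normal space.

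Theorem 2 is an algorithmic instance of the principle that forms of high rank restrict to all small forms (Kazhdan and Ziegler [2020]). Its diagonalization step follows an approach going back to Birch [1957]; see also Lampert and Snowden [2024].

## 2 An algorithm for feasibility

The system in Theorem 1 is solvable exactly when

$$F=\textstyle\sum_i\big(g_i(x)+s_i^2\big)^2$$

has a real zero. By (3), $\tau(F)\le r$. From now on we write $x\in\mathbb R^n$ for all the variables of $F$.

We use the familiar device of penalizing the distance to a random point $b$. For $\epsilon>0$, let $x_\epsilon$ be a global minimizer of $F(x)+\frac\epsilon2\|x-b\|^2$. One exists because $F\ge0$, and it satisfies

$$\nabla F(x_\epsilon)+\epsilon(x_\epsilon-b)=0. \tag{4}$$

If $F$ has a zero $x_0$, then comparing the values at $x_\epsilon$ and $x_0$ gives

$$\|x_\epsilon-b\|\le\|x_0-b\|,\qquad F(x_\epsilon)\le\tfrac\epsilon2\|x_0-b\|^2. \tag{5}$$

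So it suffices to search among solutions of (4). This is a nonlinear system in $n$ unknowns. The next theorem makes it linear once a few scalars are fixed. We write $\partial_i$ for $\partial/\partial x_i$, and $\mathbb C^J$ for the coordinate subspace indexed by $J$.

**Theorem 3** *Let $g$ be a complex polynomial with Hessian $H$, and let $\tau(g)\le r$ with $r\ge1$. There are sets $I,J\subseteq\{1,\dots,n\}$ with $|I|\le12r^2$ and $|J|\le5(12r^2)^4$, and a nonempty Zariski open set $\Omega\subseteq\mathbb C^n$, with the following property. For each $o\in\Omega$, every $x$ in some nonempty Zariski open set satisfies*

$$\nabla g(x)=\nabla g(e)+H(e)(x-e)+\sum_{i,j\in I}c_{ij}\,\nabla\partial_i\partial_jg(e) \tag{6}$$

*for some $e\in o+\mathbb C^J$ and some complex numbers $c_{ij}$.*

In words, the gradient at a generic point equals its linearization about a point of one fixed small subspace, apart from a correction with few parameters.

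Apply this with $g=F$ and substitute (6) into (4). We obtain

$$\big(H(e)+\epsilon\,\mathrm{Id}\big)x=\epsilon b+H(e)e-\nabla F(e)-\sum_{i,j\in I}c_{ij}\nabla\partial_i\partial_jF(e). \tag{7}$$

Let $w$ list $\epsilon$, the real and imaginary parts of the $c_{ij}$, and the real and imaginary parts of the coordinates of $e-o$ in $J$. Then $w$ has $O(r^8)$ real entries. Put $v(w)=|\det(H(e)+\epsilon\,\mathrm{Id})|^2$. When $v(w)>0$, Cramer's rule expresses the real part of the solution of (7) as $u(w)/v(w)$, where $u$ is a vector of polynomials. We call these points *candidates*.

The algorithm is as follows. Choose random integer vectors $o$ and $b$. For every pair $I,J$ within the size bounds of Theorem 3, decide the sentence

$$\exists R\ \ \forall\eta>0\ \ \exists w:\quad v(w)>0,\quad \Big\|\frac{u(w)}{v(w)}\Big\|^2\le R,\quad F\Big(\frac{u(w)}{v(w)}\Big)\le\eta. \tag{8}$$

Answer yes if one of these sentences is true.

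A yes answer is always correct, since (8) supplies a bounded sequence on which $F$ tends to zero. Before bounding the probability of a wrong no, we must prove Theorem 3.

## 3 Multilinear and differential algebra

Fields in this section have characteristic zero. We use polarization in the following form: if $T(b_1,b_2,b_3)\ne0$, then $T(f,f,f)\ne0$ for some $f$ that is a sum of a nonempty subfamily of $b_1,b_2,b_3$.

Call $f_1,\dots,f_m$ a *triangular sequence* for $T$ if $T(f_k,f_k,f_k)\ne0$ for all $k$ and $T(f_i,f_j,f_k)=0$ whenever $i,j<k$. Slice rank bounds for tensors with triangular support appear in Sawin and Tao [2016]. We need the following one.

**Lemma 1** *Let $f_1,\dots,f_m$ be triangular for $T$, and let $T'$ be the pullback of $T$ under $z\mapsto\sum z_if_i$. Then $\operatorname{sr}(T)\ge\operatorname{sr}(T')\ge m/3$.*

PROOF. The first inequality follows by taking preimages of subspaces. Suppose $T'$ vanishes on $S=\{z:\sum z_ip_i=0\}$, where the vectors $p_i$ have $r$ entries and $m>3r$.

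Scan the indices $i=m,m-1,\dots,1$ while maintaining three lists. Put $i$ in the first list whose current vectors do not span $p_i$, if there is one. Each list receives at most $r$ indices, so some index $k$ is put in none.

For each list, $p_k$ is then a combination of vectors from that list with indices greater than $k$. Hence $S$ contains three vectors, each with $k$th entry 1, whose other nonzero entries have indices greater than $k$ and lie in three disjoint sets. Expand $T'$ on these three vectors. In every term except $(k,k,k)$, the largest index occurs only once, so the term is zero. The total is $T(f_k,f_k,f_k)\ne0$, a contradiction. ∎

Now let $K=\mathbb C(x_1,\dots,x_n)$, and regard $T=D^3g(x)$ as a trilinear form on $K^n$. For $v\in K^n$, let $\partial_v=\sum v_i\partial_i$.

**Lemma 2** *If $\tau(g)\le r$ and $r\ge1$, there is a set $I$ with $|I|\le12r^2$ such that $T$ vanishes on*

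$$S=\{v\in K^n:\ \partial_v(\partial_i\partial_jg)=0\text{ for all }i,j\in I\}.$$

PROOF. We build a triangular sequence over $K$. Given $f_1,\dots,f_k$, let $W_k$ be the space of $v$ with $T(f_i,f_j,v)=0$ for all $i,j\le k$. The spaces $W_k$ decrease. We can therefore choose increasing index sets $P_k$ with $K^n=W_k\oplus K^{P_k}$ and $|P_k|\le k(k+1)/2$.

The projections of the unit vectors span $W_k$, and each is supported on $P_k$ and one more index. If $T$ does not vanish on $W_k$, polarization gives $f_{k+1}\in W_k$ with $T(f_{k+1},f_{k+1},f_{k+1})\ne0$, supported on $P_k$ and at most three more indices.

A triangular sequence over $K$ specializes to one over $\mathbb C$ at a generic point. By Lemma 1 the process stops with $k\le3r$, and then $T$ vanishes on $W_k$. Let $I$ be the union of the supports of $f_1,\dots,f_k$. Then $|I|\le k(k-1)/2+3k\le12r^2$. Each $T(f_i,f_j,v)$ is a $K$-linear combination of the quantities $\partial_v\partial_{i'}\partial_{j'}g$ with $i',j'\in I$, so $S\subseteq W_k$. ∎

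**Lemma 3** *Let $\mathcal F$ be a family of symmetric trilinear forms on a vector space. Suppose the bilinear forms $C(u,\cdot,\cdot)$, over all $C\in\mathcal F$ and all $u$, span a space of dimension at most $p$. Then the vectors $u$ with $C(u,\cdot,\cdot)=0$ for every $C\in\mathcal F$ form a subspace of codimension at most $p^2$.*

PROOF. Choose $C_1,\dots,C_s\in\mathcal F$, with $s\le p$, whose contractions already span that space. Each map $u\mapsto C_i(u,\cdot,\cdot)$ has rank at most $p$, so their common kernel has codimension at most $p^2$. Let $u$ lie in this kernel. For any $C\in\mathcal F$ and any $w$, the form $C(w,\cdot,\cdot)$ is a combination of contractions of the $C_i$. Hence $C(w,u,\cdot)=0$. ∎

We can now prove the structure theorem. The plan is to cut the graph of $\nabla g$ into pieces of small codimension, each contained in an explicit affine space of dimension not much more than $n$.

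PROOF OF THEOREM 3. Take $I$ and $S$ from Lemma 2, and let $P$ be the list of polynomials $\partial_i\partial_jg$ with $i,j\in I$. The codimension $\rho$ of $S$ is at most $|I|^2$. With respect to the bilinear dot product, $S^\perp$ is spanned by the vectors $\nabla\partial_i\partial_jg$. Since $S$ consists of the vector fields annihilating $P$, it is closed under Lie brackets.

Let $\gamma=(x,\nabla g)\in K^{2n}$. Define three $K$-subspaces of $K^{2n}$:

$$\begin{aligned}
O_1&=\{\partial_v\gamma:v\in S\}=\{(v,Hv):v\in S\},\\
O&=O_1+\operatorname{span}\{\partial_u\partial_v\gamma:u,v\in S\},\\
W&=\{(y,Hy+s):y\in K^n,\ s\in S^\perp\}.
\end{aligned}$$

For $u,v\in S$ we compute

$$\partial_u\partial_v\gamma=\big(\partial_uv,\ H\partial_uv+T(u,v,\cdot)\big).$$

Here $T(u,v,\cdot)\in S^\perp$, because $T$ vanishes on $S$. Thus $O_1\subseteq O\subseteq W$. Since $\dim O_1=n-\rho$ and $\dim W=n+\rho$, we get $\dim O/O_1\le2\rho$.

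For $u,v,w\in S$, put

$$\mathrm{II}(v,w)=\partial_v\partial_w\gamma \bmod O_1,\qquad \mathrm{III}(u,v,w)=\partial_u\partial_v\partial_w\gamma\bmod O.$$

Both are symmetric, because $S$ is closed under brackets. Both are $K$-linear in the first argument, and hence in all arguments.

Let $\xi\in O^\perp$ and $u\in S$. Differentiating the identities $\xi\cdot\partial_w\gamma=0$ and $\xi\cdot\partial_v\partial_w\gamma=0$ along $u$ gives

$$\partial_u\xi\in O_1^\perp,\qquad \xi\cdot\mathrm{III}(u,v,w)=-(\partial_u\xi)\cdot\mathrm{II}(v,w).$$

So every contraction of every form $\xi\cdot\mathrm{III}$ is a component of $\mathrm{II}$. The components of $\mathrm{II}$ form a space of dimension at most $2\rho$. By Lemma 3,

$$D=\{u\in S:\mathrm{III}(u,\cdot,\cdot)=0\}$$

has codimension at most $4\rho^2$ in $S$. For $u\in D$ we have $\partial_uO\subseteq O$.

Let $B$ be a matrix whose columns are a basis of $O$, normalized so that some of its rows form an identity matrix. For $u\in D$, the columns of $\partial_uB$ lie in $O$ and vanish in those rows. Hence $\partial_uB=0$. The Jacobian of the rational map $\Pi=(P,B)$ therefore annihilates $D$, and its rank $k$ satisfies

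$$k\le\rho+4\rho^2\le5(12r^2)^4.$$

Let $J$ index $k$ independent columns of this Jacobian.

Choose a nonempty Zariski open set $\Omega$ on which $B$ is defined, those $k$ columns remain independent, and the inclusions $O_1\subseteq O\subseteq W$ specialize. The last requirement means that for $x\in\Omega$:

(i) if $DP(x)v=0$, then $(v,H(x)v)$ is in the column space of $B(x)$;

(ii) each vector in that column space has the form $\big(y,\ H(x)y+\sum c_{ij}\nabla\partial_i\partial_jg(x)\big)$.

Fix $o\in\Omega$. Near $o$ the map $\Pi$ has constant rank $k$, and $o+\mathbb C^J$ is transversal to its fibers. So each $x$ near $o$ is joined to some $e\in o+\mathbb C^J$ by a smooth path in $\Omega$ along which $P$ and $B$ are constant. By (i), the derivative of $\gamma$ along this path stays in the column space of $B(e)$. Therefore $\gamma(x)-\gamma(e)$ lies in that space, and (ii) at the point $e$ gives (6).

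Finally, the set of $x$ for which (6) is solvable is a projection of an algebraic set, so it is constructible. It contains a Euclidean neighborhood of $o$, and hence a nonempty Zariski open set. ∎

We will use the fact that $\{x:\operatorname{sr}(D^3g(x))\le s\}$ is Zariski closed. This holds because it is the projection of a closed set along a Grassmannian.

The next lemma is not needed for the algorithm. It shows that the hypothesis of Theorem 3 is necessary for any reduction of this kind.

**Lemma 4** *Suppose $\nabla g(x)=A(\lambda(x))x+b(\lambda(x))$ on a nonempty open subset of $\mathbb C^n$, where $A,b,\lambda$ are holomorphic and $\lambda$ has $k$ components. Then $\tau(g)\le2k$.*

PROOF. Differentiate along constant vectors $v,w\in\ker D\lambda(x)$. With $A_i,b_i$ denoting derivatives in $\lambda_i$, the result is

$$T(v,w,\cdot)=\textstyle\sum_i(A_ix+b_i)\,\partial_v\partial_w\lambda_i.$$

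So $T$ vanishes on the vectors in $\ker D\lambda(x)$ that are orthogonal to every $A_ix+b_i$. This subspace has codimension at most $2k$. The bound extends to all $x$ by closedness. ∎

We also verify the example of Section 1. The polynomial $\sum t^jy_j^2$ is quadratic for fixed $t$, so $\tau=1$. Suppose it is a polynomial in $k$ real quadratics. By the chain rule, $\operatorname{diag}(t,\dots,t^n)$ is a combination of $k$ fixed matrices plus a matrix of rank at most $k$. For $k+1$ distinct positive values of $t$, some nontrivial combination of these diagonal matrices then has rank at most $k(k+1)$. By Descartes' rule for exponential sums, at most $k$ of its diagonal entries vanish. Thus $n<(k+1)^2$.

## 4 Polynomial time

We return to the algorithm of Section 2. We use two results of Renegar [1992] on the first-order theory of the reals. Consider a prenex formula with a fixed number of quantifier blocks whose lengths have product $k$. Suppose it has $\ell$ free variables and involves $s\ge2$ polynomials of degree at most $d$, where $d\ge2$.

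(Q1) The formula is equivalent to a quantifier-free formula involving $(sd)^{O((\ell+1)k)}$ polynomials of degree $(sd)^{O(k)}$.

(Q2) If $\ell=0$, the Boolean part has bounded size, and the coefficients are $h$-bit integers, then its truth can be decided in $h^{O(1)}(sd)^{O(k)}$ bit operations.

**Lemma 5** *Suppose such a formula defines a set $Z\subseteq\mathbb R^\ell$ of measure zero. A point with independent uniformly random integer coordinates, each of a suitable length $O((\ell+1)k\log(sd))$ bits, avoids $Z$ with probability at least $1/2$.*

PROOF. Let $\pi$ be the product of the nonzero polynomials in the description given by (Q1). If a point of $Z$ had $\pi\ne0$, then a whole neighborhood of it would lie in $Z$. So $\pi$ vanishes on $Z$. By Schwartz [1980] and Zippel [1979], it suffices to draw each coordinate from at least $2\deg\pi$ values. ∎

PROOF OF THEOREM 1. Suppose $F$ has a real zero. Let $I,J,\Omega$ be given by Theorem 3 for $F$, and fix a real point $o\in\Omega$. We first show that (8) holds for almost every $b$.

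Let $Y\subseteq\mathbb C^n\times(\mathbb C\setminus\{0\})$ be the set of pairs $(x,\epsilon)$ for which (6) has no solution with $e\in o+\mathbb C^J$ and $\det(H(e)+\epsilon\,\mathrm{Id})\ne0$. This set is constructible. For each $x$ in a nonempty Zariski open set, (6) has a solution $e$, and then at most $n$ values of $\epsilon$ have $(x,\epsilon)\in Y$. Hence $\dim Y\le n$.

It follows that the image of $Y$ under

$$(x,\epsilon)\mapsto\big(x+\nabla F(x)/\epsilon,\ \epsilon\big)$$

lies in the zero set of a nonzero polynomial $h(b,\epsilon)$. For almost every real $b$, the univariate polynomial $h(b,\cdot)$ is nonzero. By (4), the displayed map sends $(x_\epsilon,\epsilon)$ to $(b,\epsilon)$. So $(x_\epsilon,\epsilon)\notin Y$ for all small $\epsilon>0$. Then $x_\epsilon$ is the unique solution of a nonsingular system (7), and since it is real, it is a candidate. Now (5) gives (8).

The real points outside $\Omega$ have measure zero. So the pairs $(o,b)\in\mathbb R^{2n}$ for which (8) fails, for this $I$ and $J$, form a set of measure zero. This set is defined by the negation of (8), with $o$ and $b$ as free variables. After clearing powers of $v$, that formula has three quantifier blocks, of lengths $1$, $1$ and $O(r^8)$. It involves a bounded number of polynomials, of degree $L^{O(1)}$. By Lemma 5, random integers of $O(nr^8\log L)$ bits give success probability at least $1/2$.

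It remains to count bit operations. There are $L^{O(r^8)}$ pairs $I,J$. By the product rule, the derivatives of $F$ of order at most three have circuits of size $L^{O(1)}$. The polynomials $u$ and $v$ have degree $L^{O(1)}$ in $O(r^8)$ variables, and their coefficients have $(rL)^{O(1)}$ bits. They can be computed by evaluating determinants on a grid and interpolating.

We then expand $F(u/v)$ gate by gate, writing a gate of formal degree $d$ over the denominator $v^d$. Every intermediate polynomial has $L^{O(r^8)}$ terms and coefficients of $(rL)^{O(1)}$ bits. Finally, (Q2) decides (8) in $L^{O(r^8)}$ bit operations. ∎

## 5 Hardness for large third-order rank

For Theorem 2 we look for a subspace on which the third derivative of $g$ is a prescribed cubic. The first step is to diagonalize. Solving a long chain of dependent linear systems could produce numbers of exponential length, and we prevent this by lattice reduction. Slice ranks in the next two lemmas are over $\mathbb Q$.

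**Lemma 6** *Let $T$ be an integer symmetric trilinear form on $\mathbb Q^\nu$. Let $A$ be an integer matrix with $\nu$ columns, at most $R$ rows, and entries bounded by $h$, where $R,h\ge1$. If $\operatorname{sr}(T)>5R$, we can find in polynomial time an integer vector $f$ with*

$$Af=0,\qquad T(f,f,f)\ne0,\qquad \|f\|\le3\cdot2^{\nu^2}(\nu h)^{1/4}.$$

PROOF. The lattice of integer solutions of $Af=0$ has rank at least $\nu-R$ and determinant at most $(\nu h)^R$. Compute a basis (Kannan and Bachem [1979]) and reduce it by the algorithm of Lenstra, Lenstra and Lovász [1982]. The lengths of the reduced vectors then have product at most $2^{\nu^2}(\nu h)^R$.

Every length is at least 1, so at most $4R$ of them exceed $2^{\nu^2}(\nu h)^{1/4}$. The remaining vectors span a subspace of codimension at most $5R$, on which $T$ cannot vanish. Polarization gives $f$. ∎

**Lemma 7** *Let $T$, $Q$ and $\ell$ be integer forms on $\mathbb Q^n$ that are respectively symmetric trilinear, symmetric bilinear and linear. If $\operatorname{sr}(T)>1280N^4$, we can find in polynomial time integer vectors $u_1,\dots,u_N$ such that*

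- *$T(u_i,u_j,u_k)\ne0$ if and only if $i=j=k$;*
- *$Q(u_i,u_j)=0$ for $i\ne j$;*
- *$\ell(u_i)=0$ for all $i$.*

PROOF. Put $M=15N+1$. In a forward pass, use Lemma 6 to build a triangular sequence $f_1,\dots,f_{NM}$ that also satisfies $\ell(f_k)=0$ and $Q(f_i,f_k)=0$ for $i<k$. Each step imposes at most $(NM)^2\le256N^4$ linear conditions, so the lemma applies.

Divide this sequence into $N$ consecutive blocks of length $M$. In a backward pass, for $i=N,\dots,1$, choose an integer combination $u_i$ of the $i$th block with

$$T(u_i,u_i,u_i)\ne0,\qquad T(u_i,u_k,u_k)=0\quad\text{for all }k>i.$$

By Lemma 1, the form on the coefficient space of a block has slice rank greater than $5N$. So Lemma 6 applies again, with $R=N$. Triangularity gives $T(u_i,u_j,u_k)=0$ for $i,j<k$, which covers the remaining off-diagonal triples. The conditions on $Q$ and $\ell$ are inherited from the $f_k$.

In either pass, suppose the vectors returned so far have norm at most $h\ge1$. The next matrix has entries at most $h_0h^2$, where $h_0$ has polynomial length and is fixed throughout the pass. The next vector has norm at most $3\cdot2^{\nu^2}(\nu h_0)^{1/4}h^{1/2}$. This is at most $h$ if we take $h=9\cdot4^{\nu^2}(\nu h_0)^{1/2}$. Thus all numbers have polynomial length. ∎

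PROOF OF THEOREM 2. We may assume that $2\le\omega\le m$ and that the graph has an edge. Following Nesterov, consider the cubic

$$p(z)=\sum_{\text{edges }ij}z_{ij}z_iz_j,$$

which has one variable for each vertex and each edge, $s$ in all. The theorem of Motzkin and Straus [1965] states that the maximum of $\sum_{\text{edges}}y_iy_j$ on the unit simplex is $\frac12(1-1/\omega^*)$, where $\omega^*$ is the clique number. Maximizing first over the edge variables, we get

$$p^*=\max_{\|z\|\le1}p(z)=\sqrt{\tfrac2{27}\big(1-1/\omega^*\big)}.$$

The possible values of $p^*$ differ by at least $1/(8m^2)$. So we can compute a rational $\theta$, at distance more than $1/(20m^2)$ from all of them, such that $p^*>\theta$ exactly when $\omega^*\ge\omega$.

The identity

$$24xyz=(x+y+z)^3+(x-y-z)^3+(-x+y-z)^3+(-x-y+z)^3$$

gives $24p=\sum_{j=1}^{N_0}b_j(z)^3$, with $N_0=O(m^2)$ integer linear forms $b_j$. Put $N=N_0+2s$.

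*Choosing the center.* The real points $a$ at which $D^3g(a)$ has complex slice rank less than $\tau(g)$ lie in a proper algebraic set. They are defined by an existential formula in $O(n^2)$ real variables, which describe an orthonormal basis of a complex subspace. By Lemma 5, a random integer point $a$ of polynomial length avoids them with probability at least $1/2$. In that event the rational slice rank of $T=D^3g(a)$ is at least $\tau(g)$.

Run the procedure of Lemma 7 with $\ell=Dg(a)$. Take $Q=\mathrm{Id}$ for PBALL and $Q=D^2g(a)$ for PLEVEL. Report failure if the procedure cannot complete a step. For a suitable $C$, the condition $\tau(g)\ge Cm^8$ implies $\tau(g)>1280N^4$, so failure has probability at most $1/2$.

In both cases $Q(u_j,u_j)$ is a positive integer. For convex $g$, the reason is that the second derivative of $t\mapsto g(a+tu_j)$ is nonnegative and has nonzero slope at $0$.

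*Embedding the cubic.* Scale each $u_j$ by a real number to obtain $w_j$ with $T(w_j,w_j,w_j)=1$. Define

$$\Phi z=\sum_{j\le N_0}b_j(z)w_j.$$

Group the other $2s$ vectors into pairs. Let the columns of $V$ be the differences of the pairs, normalized so that $V^TQV=\mathrm{Id}$. The form $T$ vanishes on the range of $V$ and has no mixed terms between the ranges of $V$ and $\Phi$. Also $\Phi^TQV=0$.

Choose an integer $\sigma>0$ of polynomial length with $\sigma^2\ge1+\operatorname{tr}\Phi^TQ\Phi$, and set

$$\Psi=\sigma^{-1}\Big(\Phi+V\big(\sigma^2\mathrm{Id}-\Phi^TQ\Phi\big)^{1/2}\Big),\qquad\kappa=4/\sigma^3.$$

With $c(u)=\frac16T(u,u,u)$, we have

$$\Psi^TQ\Psi=\mathrm{Id},\qquad Dg(a)\Psi=0,\qquad c(\Psi z)=\kappa\,p(z). \tag{9}$$

The entries of $\Psi$ can be approximated to any polynomial number of bits in polynomial time. Below, $B\ge1$ is an integer of polynomial length that bounds the Taylor remainders, Lipschitz constants and matrix norms that occur. It is computable from $L$, $a$ and $\Psi$, and does not depend on $\epsilon$.

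*The instance of PBALL.* Let $g_2$ be the second-order Taylor polynomial of $g$ at $a$. Let $E=\mathrm{Id}-\Psi\Psi^T$ be the orthogonal projector that annihilates the range of $\Psi$. Take $\Delta=\epsilon\le1$ and

$$q(x)=-g_2(x)+\|E(x-a)\|^2.$$

For $\|u\|\le1$, the quantity $\epsilon^{-3}(g+q)(a+\epsilon u)$ is within $B\epsilon$ of $c(u)+\|Eu\|^2/\epsilon$. Since $p$ is odd, the latter expression attains the value $-\kappa p^*$ on the range of $\Psi$. On the whole unit ball it is at least

$$c(u-Eu)-B\|Eu\|+\|Eu\|^2/\epsilon\ \ge\ -\kappa p^*-B^2\epsilon/4.$$

So the optimal value is within $2B^2\epsilon^4$ of $-\epsilon^3\kappa p^*$.

Take $\epsilon=\kappa/(100m^2B^2)$. Round $q$ to a rational quadratic, changing it by at most $\epsilon^3\kappa/(50m^2)$ on the ball. The total error is at most $\epsilon^3\kappa/(25m^2)$. Therefore $\zeta=-\epsilon^3\kappa\theta$ gives the required instance.

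*The instance of PLEVEL.* Write each point uniquely as $x=a+\epsilon\Psi z+y$, with $y$ orthogonal to the range of $\Psi$. Take

$$\beta=g(a)+\epsilon^2/2,\qquad q(x)=-\|z\|^2+8\|y\|^2/\epsilon^8.$$

Here $\epsilon$ is a sufficiently small absolute constant times $\kappa/(m^2B)$. Let $t(x)=\max(\|z\|/2,\ \|y\|/\epsilon^4)$.

When $t(x)\le1$, (9) shows that $g(x)$ is within $B\epsilon^4$ of $g(a)+\frac12\epsilon^2\|z\|^2+\epsilon^3\kappa p(z)$. A feasible point with $t(x)\le1$ thus satisfies

$$\|z\|^2\le1+2\epsilon\kappa p^*\|z\|^3+2B\epsilon^2.$$

Using $\|z\|\le2$ gives $\|z\|^2\le1+O(\epsilon)$. Substituting this back gives

$$\|z\|^2\le1+2\epsilon\kappa p^*+O(B\epsilon^2)<4. \tag{10}$$

Conversely, take $y=0$, and take $z$ along a direction minimizing $p$ with $\|z\|^2=1+2\epsilon\kappa p^*-4B\epsilon^2$. The same expansion shows that this point is feasible.

Now let $x$ be feasible with $t=t(x)>1$. By convexity, $a+(x-a)/t$ is feasible, and (10) applies to it. Hence $\|z\|<2t$, so $t=\|y\|/\epsilon^4$ and $q(x)\ge4t^2$. It follows that the optimal value is within $O(B\epsilon^2)$ of $-1-2\epsilon\kappa p^*$.

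The function $q$ is a quadratic form in $x-a$, and $\|x-a\|\le B\,t(x)$. Rounding its matrix to within $\epsilon^2/B^2$ in operator norm changes $q(x)$ by at most $\epsilon^2t(x)^2$, which preserves the conclusion. So $\zeta=-1-2\epsilon\kappa\theta$ gives the required instance. ∎

PROOF OF COROLLARY 1. Part (a) and the "if" half of (c) follow from Theorem 1. For (b), apply Theorem 2 to $g_n$ with $n$ a sufficiently large polynomial in $m$.

For the other half of (c), suppose the problem is solvable in time $2^{(\log L)^A}$ with $A\ge1$. Put $\alpha=\delta/(2A)$. Given a graph with $m$ vertices, run Theorem 2 several times on each $g_n$ with $n\le2^{m^\alpha}$, and solve the first instance produced. This takes time $2^{O(m^{\delta/2})}$.

If $\tau(g_n)$ is not polylogarithmic, then $\tau(g_n)\ge(\log n)^{9/\alpha}$ for infinitely many $n$. For large such $n$, the procedure succeeds on all graphs with $m=\lceil(\log n)^{1/\alpha}\rceil$ vertices. This contradicts (H). ∎

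PROOF OF COROLLARY 2. The bounded case is Theorem 1. Suppose $\tau$ is unbounded on $\mathcal C$. Every real cubic form can be written as $p=\sum_{j\le N}b_j^3$ with linear $b_j$. Choose $g\in\mathcal C$ and a real point $a$ at which $T=D^3g(a)$ has slice rank greater than $1280N^4$.

The two passes of Lemma 7, with the size bounds omitted, work over $\mathbb R$. They give vectors $w_j$ on which $T$ is diagonal, with $T(w_j,w_j,w_j)=1$. Put $\Phi z=\sum b_j(z)w_j$, and let $g_2$ be as above. Then $6\epsilon^{-3}(g-g_2)(a+\epsilon\Phi z)$ belongs to $\mathcal C$ and tends to $p$ as $\epsilon\to0$. Adding quadratics shows that $\mathcal C$ contains all cubics. NP-hardness follows from the formula for $p^*$. ∎

Three limitations should be noted. Our algorithm is randomized, and on the problems of Grigoriev and Pasechnik its exponent is larger than theirs. Theorem 2 uses a center and radius (or level) written in binary, so it makes no claim about a fixed unit ball or about strong NP-hardness. Finally, for arbitrary sequences with unbounded but polylogarithmic $\tau$, we do not determine when quasi-polynomial time can be improved to polynomial time.
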